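# The Value of Demand Information When Inventory Is Scarce: A Kraft Inequality for Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller prices a fixed stock over a finite season and does not know the demand function. We determine, up to an additive constant, which losses can be attained relative to the optimal policy of a fully informed seller. Demand is known to be smooth, positive and strictly decreasing, with a strongly concave revenue rate. Inventory is known to be scarce, in that it binds with a margin at an interior price. In a market of size $n$, sort the demand functions into cells by their run-out price, to precision $n^{-1/2}$, and by their slope at that price, to precision $(\log n)^{-1/2}$. We prove that the normalized losses of every policy obey Kraft's inequality over these cells, up to a constant factor. Conversely, any losses that obey the inequality can be guaranteed, up to an additive constant. Hence the minimax loss over an arbitrary subclass is the logarithm of the number of cells it meets. Likewise, the Bayes loss is an entropy and the value of a market study is a mutual information. The errors in these formulas are bounded uniformly over market sizes, subclasses and priors.

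**Keywords:** Revenue management, pricing, learning, value of information, lower bounds, universal coding.

## 1 Introduction

Besbes and Zeevi (2009) asked what knowledge of the demand function is worth in the pricing model of Gallego and van Ryzin (1994). They compared three states of knowledge: a nonparametric class, a family with several unknown parameters, and a family with one. In a market of size $n$, their policies lose fractions of order $n^{-1/4}$, $n^{-1/3}$ and $n^{-1/2}$ of a deterministic benchmark, up to logarithms. They also gave a lower bound of order $n^{-1/2}$, and read the differences between the rates as prices of model uncertainty. Wang, Deng and Ye (2014) later attained the rate $n^{-1/2}$, up to logarithms, for smooth nonparametric demand.

These rates leave much of the original question open. The lower bound of Besbes and Zeevi holds even for a seller who knows the demand function, so it does not measure the cost of ignorance. Moreover, a worst-case rate values only one kind of knowledge, namely membership in the class under study. What is an arbitrary piece of prior information worth? Which features of the demand function matter? How much must a policy give up on some demand functions to do better on others?

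We answer these questions for smooth demand and scarce inventory (Assumption 1), taking the *optimal* full-information revenue as the benchmark. Under that assumption our contributions are the following.

i.) We prove a lower bound that constrains the losses of any policy on all demand functions at once (Proposition 2). Apart from a constant factor, it is the inequality satisfied by the word lengths of a prefix code.

ii.) We show that there is no other constraint (Proposition 1). Every policy is matched on every demand function, up to a constant, by a member of one explicit family (Algorithm 1 and Corollary 1).

iii.) We obtain the minimax loss of every subclass up to an additive constant (Proposition 3). For instance, a seller who is told the exact optimal price of the deterministic problem, but not the slope of demand there, still has a loss of order $\log\log n$.

iv.) We obtain the Bayes-optimal revenue under every prior, and the value of every discrete signal about demand, up to an additive constant (Proposition 4).

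**The remainder of the paper.** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 contains the algorithm and the lower bound. Section 5 treats parametric families and other subclasses, and Section 6 draws economic conclusions. The propositions are proved in Appendix A and the supporting lemmas in Appendix B.

## 2 Related Literature

**Known demand.** Jasin (2014) showed that re-solving the deterministic problem comes within $O(\log n)$ of its value. In a discrete-time model, Wang and Wang (2022) showed that re-solving is within $O(1)$ of the optimal policy and that the logarithmic gap is unavoidable. Our Lemma 1 follows their approach of tracking the ratio of remaining stock to remaining time.

**Unknown demand.** Without inventory constraints, Broder and Rusmevichientong (2012) found losses of order $\sqrt n$ for general parametric families and $\log n$ for well-separated ones. Den Boer and Zwart (2015) observed, over repeated seasons, that inventory constraints produce price variation from which the seller learns. Ao, Jiang and Simchi-Levi (2026) compare $O(\log n)$ loss under known demand with $O(\sqrt n)$ loss under unknown demand, and study how offline information reduces the latter. These works give orders of magnitude for particular information structures. We are not aware of an earlier characterization of all attainable losses in this model, or of the value of arbitrary prior information.

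**Related work in other disciplines.** Steering a noisy response to a target has logarithmic cost (Lai and Robbins 1979); see Jia, Tong and Zhao (2014) for a pricing version. The relation between coding redundancy and mutual information is classical (Rissanen 1984, Merhav and Feder 1995), as is the mixture bound in our proof of Proposition 1 (see Yang and Barron 1999). Kelly (1956) identified the value of side information in gambling with mutual information.

The closest antecedent of our lower bound is Raginsky (2010). He bounds the cost of adaptive control by comparing all candidate systems with one reference law, and for linear systems he assumes persistent excitation. We borrow that comparison. Two further steps are needed here. We must convert revenue into divergence with bounded error for every policy (Lemma 4). We must also prove that the deadline forces excitation, whatever the seller knows (Lemma 5).

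## 3 Problem Formulation

**Model primitives and basic assumptions.** Prices lie in $[\underline p,\overline p]\cup\{p_\infty\}$, where $0<\underline p<\overline p$ and $\lambda(p_\infty)=0$. Write $\gamma$ for the inverse of the demand function $\lambda$ and $r(l)=l\gamma(l)$ for the revenue rate, with $r(0)=0$.

A market of size $n$ has an integer stock $nx$, demand function $n\lambda$, and a season of unit length. We rescale time so that the season is $[0,n]$ and cumulative sales $D_t$ have intensity $\lambda(p_t)$. A *policy* $\pi$ is a right-continuous price process with left limits, adapted to sales and an independent random seed, under which $D_n\le nx$. A sale at time $t$ occurs at price $p_{t-}$.

**Assumption 1** For given positive constants $l_0,M,\underline K,\overline K,m,\eta$:

(i.) *Smoothness:* $\lambda\in C^3[\underline p,\overline p]$, with $l_0\le\lambda\le M$, $\underline K\le-\lambda'\le\overline K$ and $|\lambda''|,|\lambda'''|\le\overline K$.

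(ii.) *Concavity:* $r''\le-m$ on $[\lambda(\overline p),\lambda(\underline p)]$.

(iii.) *Scarcity:* $\lambda(\overline p)\le x-2\eta$, $\lambda(\underline p)\ge x+2\eta$ and $r'(x+2\eta)\ge0$.

Let $\mathcal S$ be the class of such functions. Throughout, $n\ge n_0$. The number $n_0$, the positive constants $c,C$, and all $O(\cdot)$ terms depend only on $x,\underline p,\overline p$ and the constants above, unless stated otherwise. Logarithms are natural.

For $\lambda\in\mathcal S$ define
$$p^c=\gamma(x),\qquad b=-\lambda'(p^c),\qquad \sigma=-x\,r''(x).$$
The run-out price $p^c$ solves the deterministic relaxation, whose value is $nr(x)$. The quantity $\sigma$ is measured in currency and lies between two positive constants.

**Example 1 (Exponential demand)** Let $x=8$, $[\underline p,\overline p]=[0.1,10]$ and $\lambda(p)=\theta_1e^{-\theta_2p}$, with $\theta\in[25,30]\times[0.5,1.5]$. Assumption 1 holds with $\eta=1/2$. Here $p^c=\theta_2^{-1}\log(\theta_1/x)$, $b=x\theta_2$ and $\sigma=1/\theta_2$. The family includes the instance in Figure 2(a) of Besbes and Zeevi (2009).

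**A full information benchmark.** Let $J_n^\pi(\lambda)$ be the expected revenue of $\pi$, and let $J_n^*(\lambda)=\sup_\pi J_n^\pi(\lambda)$. The *loss* of $\pi$ is
$$V_n^\pi(\lambda)=\frac{J_n^*(\lambda)-J_n^\pi(\lambda)}{\sigma(\lambda)}.$$

**Cells.** The *cell* of $\lambda$ is the pair of integers
$$Z_n(\lambda)=\Big(\big\lfloor \sqrt n\,p^c\big\rfloor,\ \big\lfloor\sqrt{\log n}\;b\big\rfloor\Big).$$
Put $\mathcal Z_n=Z_n(\mathcal S)$ and $N_n=|\mathcal Z_n|$. Then $N_n\le C\sqrt{n\log n}$.

## 4 Main Results: The Nonparametric Case

### 4.1 A pricing algorithm

Let $s_t=n-t$, and let $R_t=(nx-D_t)/s_t$ be the rate that would just clear the remaining stock. Define
$$\omega_t=\min\{1+t,s_t\},\qquad e_t=\omega_t^{-2/5},\qquad s_0=1+1/\eta,$$
where $s_0$ denotes this constant and not the value of $s_t$ at $t=0$. Define also
$$\tau=\inf\{t:|R_t-x|\ge\eta\}\wedge(n-s_0).$$
On $[0,\tau]$ we have $|R_t-x|\le2\eta$, so stock remains. The input of the algorithm is a probability vector $w$ on $\mathcal Z_n$. The constant $\Gamma$ is fixed in the proof of Lemma 3.

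---

**Algorithm 1:** $\pi(w)$

**Step 1. Initialization:** For each $z\in\mathcal Z_n$, choose $\ell_z\in\mathcal S$ in cell $z$ and put $\tilde w_z=(w_z+1/N_n)/2$. Set $a_0=\underline p$.

**Step 2. Learning and pricing:** For $t<\tau$:

(a) Maintain the likelihoods and the posterior mean demand function
$$L_t^z=\exp\Big\{\int_0^t\log\ell_z(p_{u-})\,dD_u-\int_0^t\ell_z(p_u)\,du\Big\},\qquad \hat\lambda_t=\frac{\sum_z\tilde w_zL^z_t\,\ell_z}{\sum_z\tilde w_zL_t^z}.$$

(b) Solve $\hat\lambda_t(\hat p_t)=R_t$. Project $\hat p_t$ onto $[a_t-e_t,a_t+e_t]$ and then onto $[\underline p,\overline p]$. Post the result as $p_t$.

(c) Move the center of the window by
$$da_t=\frac{\Gamma}{\omega_t}\Big(dD_t-R_t\,dt+\underline K(p_t-a_t)\,dt\Big).$$

**Step 3. End of season:** From $\tau$ on, post $\overline p$ while stock lasts and $p_\infty$ afterwards.

---

The root in Step 2(b) exists and is unique by Assumption 1. Between sales the state solves a locally Lipschitz differential equation with linear growth, so the policy is well defined.

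**Intuition and key underlying ideas.** An informed seller sells at approximately the rate $R_t$. Her sales therefore have nearly the same law whatever $\lambda$ may be. Selling at rate $l$ instead costs about $|r''(x)|(l-R_t)^2/2$ per unit time. The Kullback–Leibler divergence between the two sales processes grows at about the rate $(l-R_t)^2/(2x)$. The ratio of the two is $\sigma$. Thus $V_n^\pi(\lambda)$ behaves like a divergence from one fixed law, which is what a coding redundancy is.

The cells record what a season of sales reveals. There are about $n$ observations on $p^c$. Clearing the stock requires price movements of size $s_t^{-1/2}$, whose squares integrate to about $\log n$, and these supply the observations on $b$. Step 2(c) is a Robbins–Monro recursion that keeps prices where the quadratic approximations are accurate.

### 4.2 Performance analysis

**Proposition 1** *For every probability vector $w$ on $\mathcal Z_n$ and every $\lambda\in\mathcal S$,*
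$$V_n^{\pi(w)}(\lambda)\le\min\Big\{\log\frac1{w_{Z_n(\lambda)}},\ \log N_n\Big\}+C. \tag{1}$$
*In addition,*
$$J_n^*(\lambda)=nr(x)-\tfrac12\sigma\log n+O(1). \tag{2}$$

The next result is our main lower bound. It credits a policy with its *best* performance in each cell,
$$\underline V_n^\pi(z)=\inf\{V_n^\pi(\lambda):\lambda\in\mathcal S,\ Z_n(\lambda)=z\}.$$

**Proposition 2 (Kraft inequality)** *Every policy $\pi$ satisfies*
$$\sum_{z\in\mathcal Z_n}\exp\{-\underline V_n^\pi(z)\}\le C. \tag{3}$$

**Corollary 1** *For every policy $\pi$ there is a $w$ such that $V_n^{\pi(w)}(\lambda)\le V_n^\pi(\lambda)+C$ for all $\lambda\in\mathcal S$.*

Indeed, take $w_z\propto\exp\{-\underline V_n^\pi(z)\}$ in (1) and use (3). In the same way, any targets $(u_z)$ with $\sum_ze^{-u_z}\le1$ can be met up to a constant. Inequality (3) also limits exceptional performance: a policy can have loss at most $u$ in no more than $Ce^u$ cells.

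By (2), the relative regret studied by Besbes and Zeevi is
$$1-\frac{J_n^\pi(\lambda)}{nr(x)}=\frac{\sigma}{nr(x)}\Big(\tfrac12\log n+V_n^\pi(\lambda)+O(1)\Big).$$
The first term is the cost of randomness and the second is the cost of ignorance. Their $n^{-1/2}$ lower bound uses an instance with $p^c=\overline p$, which lies outside $\mathcal S$.

## 5 Main Results: Parametric Families and Other Subclasses

**Proposition 3** *For every nonempty $\mathcal L\subseteq\mathcal S$, which may depend on $n$,*
$$\Big|\inf_\pi\sup_{\lambda\in\mathcal L}V_n^\pi(\lambda)-\log|Z_n(\mathcal L)|\Big|\le C.$$

Prior knowledge therefore matters only through the set of pairs $(p^c,b)$ that it allows. Counting cells gives Table 1.

| Pairs $(p^c,b)$ allowed by $\mathcal L\subseteq\mathcal S$ | Minimax loss, up to $O(1)$ |
|---|---|
| One point | $0$ |
| Known $p^c$, with $b$ filling a fixed interval | $\frac12\log\log n$ |
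| A fixed Lipschitz arc on which $p^c$ is not constant | $\frac12\log n$ |
| A fixed set with nonempty interior | $\frac12\log n+\frac12\log\log n$ |
| A rectangle with sides $\alpha$ (price) and $\beta$ (slope) | $\log(1+\alpha\sqrt n)+\log(1+\beta\sqrt{\log n})$ |

*Table 1: Minimax losses. In rows two to four, the $O(1)$ term also depends on the fixed set.*

The third row covers Example 1 with only $\theta_1$ unknown, and the fourth covers it with both parameters unknown. The second parameter thus adds $\frac12\log\log n+O(1)$ to the loss. Enlarging the family from there to all of $\mathcal S$ adds only $O(1)$.

The second row is due to the deadline. In a root-finding problem, a decision maker who knows the root uses it forever at no cost. A seller who knows $p^c$ must still move the price to clear the stock, and needs $b$ to know how far.

## 6 Qualitative Insights

### 6.1 The price of uncertainty

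Let $\lambda$ be drawn from a Borel prior on $\mathcal S\subset C^3[\underline p,\overline p]$. Let $Y$ be a signal with countably many values, such as the result of a market study. Its joint law with $\lambda$ is arbitrary, and it affects the season's sales only through the prices chosen. Write $J_n^B$ and $J_n^B(Y)$ for the supremum of expected revenue without and with advance knowledge of $Y$.

Put $\bar\sigma=\mathbb E\sigma(\lambda)$. Let $\tilde H$ and $\tilde I$ denote entropy and mutual information after the joint law of $(\lambda,Y)$ is reweighted by $\sigma(\lambda)/\bar\sigma$. If $\sigma$ is known, the reweighting has no effect.

**Proposition 4** *Uniformly over such priors and signals,*
$$\mathbb EJ_n^*(\lambda)-J_n^B=\bar\sigma\,\tilde H\big(Z_n(\lambda)\big)+O(1),\qquad J_n^B(Y)-J_n^B=\bar\sigma\,\tilde I\big(Z_n(\lambda);Y\big)+O(1).$$

Up to a bounded total, each bit about the cell is worth $\bar\sigma\log2$, and other information about demand is worth nothing. The proof also shows that Algorithm 1 is within a constant of the Bayes optimum when $w$ is the reweighted distribution of the cell.

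### 6.2 The price of hedging misspecification

Besbes and Zeevi describe a choice between exploiting a parametric model and guarding against its failure. Within $\mathcal S$, both can be done at bounded cost. Let $w$ be uniform on the cells met by the model. By Propositions 1 and 3, $\pi(w)$ is within a constant of minimax optimal both on the model and on all of $\mathcal S$.

### 6.3 Scope

This protection does not extend to a mistaken belief that inventory is scarce. With ample inventory, learning can cost order $\sqrt n$ (Broder and Rusmevichientong 2012). Our policy also changes price continuously, as the model permits. Finally, we have not optimized the constants, which may exceed $\log\log n$ at practical market sizes.

## A Proofs of Main Results

**Preliminaries and notation.** Fix $\lambda\in\mathcal S$ and a policy. Put
$$\lambda_t=\lambda(p_t),\qquad\delta_t=\lambda_t-R_t,\qquad\xi_t=R_t-x,\qquad v_t=\lambda_t-x.$$
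Let $\tilde p_t$ be $p_t$ with $p_\infty$ replaced by $\overline p$, and let $q_t=\tilde p_t-p^c$. For a process $f$ write $\|f\|^2=\mathbb E\int_0^\tau f_t^2\,dt$. Integrands of stochastic integrals are evaluated at left limits. Note that $\int_0^{n-s_0}(e_t^3+e_t/s_t)\,dt\le C$. Define
$$B(l,y)=r(y)+r'(y)(l-y)-r(l),\qquad \mathrm{kl}(l,y)=l\log(l/y)-l+y,$$
with $\mathrm{kl}(0,0)=0$, and set $B_t=B(\lambda_t,R_t)/\sigma$.

**Fact 1.** For $l,y\in[l_0,M]$ we have $c(l-y)^2\le\mathrm{kl}(l,y)\le C_1(l-y)^2$, and $\mathrm{kl}(l,y)$ increases as $y$ moves away from $l$. For $t<\tau$,
$$B_t\ge c_1\delta_t^2,\qquad c|q_t|\le|v_t|\le C|q_t|,\qquad|v_t+bq_t|\le Cq_t^2. \tag{A-1}$$
At ordinary prices this is Taylor's theorem. At $p_\infty$, use $B(0,y)=-y^2\gamma'(y)\ge y^2/\overline K$ and $\overline p-p^c\ge2\eta/\overline K$. If $p_t\ne p_\infty$, then also
$$|B_t-\mathrm{kl}(\lambda_t,R_t)|\le C\delta_t^2(|\delta_t|+|\xi_t|). \tag{A-2}$$
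To see this, write each term as $\int_{R_t}^{\lambda_t}(\lambda_t-y)\psi(y)\,dy$, with $\psi=-r''/\sigma$ and $\psi(y)=1/y$ respectively. Both functions are Lipschitz and equal $1/x$ at $x$.

**Fact 2.** Let $X_t=D_t-\int_0^t\lambda_u\,du$ and $U_t=\int_0^{t\wedge\tau}dX_u/s_u$. Then
$$\xi_{t\wedge\tau}=-\int_0^{t\wedge\tau}\frac{\delta_u}{s_u}\,du-U_t. \tag{A-3}$$
Since $\lambda_t\le M$, the Burkholder–Davis–Gundy inequality gives $\mathbb EX_t^4\le C(1+t)^2$ and $\mathbb EU_t^4\le Cs_t^{-2}$. Thus each of $\chi_t=U_t$ and $\chi_t=X_t/(1+t)$ has $\mathbb E\chi_t^4\le Ce_t^5$, and
$$\big\|\chi\,1\{|\chi|>e/4\}\big\|^2\le16\int_0^{n-s_0}e_t^{-2}\,\mathbb E\chi_t^4\,dt\le C. \tag{A-4}$$

**Fact 3.** Let $(\mathsf Hf)_t=t^{-1}\int_0^tf_u\,du$ and $(\mathsf Gf)_t=\int_0^tf_u/s_u\,du$. Hardy's inequality and its dual give $\|\mathsf Hf\|\le2\|f\|$ and $\|\mathsf Gf\|\le2\|f\|$. Direct integration, split at $n/2$, gives $(\mathsf He)_t\le Ce_t$ and $(\mathsf Ge)_t\le Cs_t^{-2/5}\le Ce_t$.

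The first lemma relates revenue to $B_t$.

**Lemma 1** *For any policy, put*
$$\Delta=\frac{nr(x)-J_n^\pi(\lambda)}\sigma-\frac12\log n-\mathbb E\int_0^\tau B_t\,dt,\qquad \rho=1+\mathbb E\int_0^\tau\frac{|\delta_t|+|\xi_t|}{s_t}\,dt.$$
*Then $-C(\rho+\mathbb E\log s_\tau)\le\Delta\le C(\rho+\mathbb Es_\tau)$.*

An arbitrary policy may make large pricing errors. We measure them by
$$f_t=|\delta_t|\,1\{|\delta_t|>\Lambda e_t\},\qquad F=\|f\|^2,\qquad\Lambda=(8C_1/c_1)^{1/2}.$$
In the lower bound, all approximation errors will be $O(1+\sqrt F)$, while the large pricing errors will carry an extra cost of order $F$.

**Lemma 2** *For any policy:*

(a) *$|\delta_t|+|\xi_t|\le Ce_t+h_t$ for $t<\tau$, where $h\ge0$ and $\|h\|^2\le C(1+F)$;*

(b) *$\mathbb P(s_\tau\ge s)\le C(1+F)s^{-4/5}$ for $s_0<s\le n$;*

(c) *$\|q\|^2\le C(\|\delta\|^2+\log n)$;*

(d) *$\Delta\ge-C(1+\sqrt F)$.*

### A.1 Proofs of the results in Section 4

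**Proof of Proposition 1.** Run $\pi(w)$ and put $z=Z_n(\lambda)$. We first localize the prices, then bound the divergence by a mixture argument, and finally compare with $J_n^*$.

**Step 1.** Let $p_t^*=\gamma(R_t)$, $\kappa=\underline K/(4\overline K)$ and $W_t=(|a_t-p_t^*|-(1-\kappa)e_t)^+$.

**Lemma 3** *For a suitable constant $\Gamma$, $\mathbb E[W_t^4;\,t<\tau]\le Ce_t^5$.*

Since $|\delta_t|\le\overline K|p_t-p^*_t|\le\overline K(W_t+2e_t)$, we obtain $\mathbb E[\delta_t^4;t<\tau]\le Ce_t^4$. Minkowski's inequality in (A-3), with Facts 2 and 3, gives $\mathbb E\xi_{t\wedge\tau}^4\le Cs_t^{-8/5}\le Ce_t^4$.

For $s>s_0$, the event $s_\tau\ge s$ implies $|\xi_{(n-s)\wedge\tau}|\ge\eta$. It therefore has probability at most $Cs^{-8/5}$. These bounds give $\mathbb Es_\tau\le C$, $\rho\le C$ and $\|q^2\|\le C$. They also bound the expected integral of the right side of (A-2) by a constant. Lemma 1 now yields
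$$\frac{nr(x)-J_n^{\pi(w)}(\lambda)}\sigma\le\frac12\log n+\mathcal K+C,\qquad\mathcal K:=\mathbb E\int_0^\tau\mathrm{kl}(\lambda_t,R_t)\,dt. \tag{A-5}$$

**Step 2.** Suppose $|a_t-p_t^*|\le e_t$. Then $p_t$ lies between $p_t^*$ and $\hat p_t$. Both $\lambda$ and $\hat\lambda_t$ decrease, and $\lambda(p_t^*)=R_t=\hat\lambda_t(\hat p_t)$. So $R_t$ lies between $\lambda_t$ and $\hat\lambda_t(p_t)$, and $\mathrm{kl}(\lambda_t,R_t)\le\mathrm{kl}(\lambda_t,\hat\lambda_t(p_t))$.

Otherwise $W_t>\kappa e_t$, and $\mathrm{kl}(\lambda_t,R_t)\le CW_t^2\le CW_t^4/e_t^2$. By Lemma 3 these times contribute at most $C$ to $\mathcal K$.

The mixture $\bar L_t=\sum_y\tilde w_yL_t^y$ decays at rate $\hat\lambda_t(p_t)$ between sales, and is multiplied by $\hat\lambda_{t-}(p_{t-})$ at a sale. Also $\bar L_\tau\ge\tilde w_zL_\tau^z$. Taking logarithms and expectations gives
$$\mathbb E\int_0^\tau\mathrm{kl}(\lambda_t,\hat\lambda_t(p_t))\,dt\le\log\frac1{\tilde w_z}+\mathbb E\int_0^\tau\mathrm{kl}(\lambda_t,\ell_z(p_t))\,dt.$$

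**Step 3.** Expand $\lambda$ and $\ell_z$ about their run-out prices. Since they share a cell,
$$|\lambda_t-\ell_z(p_t)|\le C\big(n^{-1/2}+|q_t|/\sqrt{\log n}+q_t^2\big).$$
Lemma 2(c) and Fact 1 give $\|q\|^2\le C(\mathcal K+\log n)$. Hence
$$\mathcal K\le\log(1/\tilde w_z)+C+C\mathcal K/\log n.$$
As $\tilde w_z\ge1/(2N_n)$ and $n\ge n_0$, this implies $\mathcal K\le C\log n$. Substituting back,
$$\mathcal K\le\log(1/\tilde w_z)+C. \tag{A-6}$$

**Step 4.** Taking $w_z=1$ in (A-5) and (A-6) gives the lower bound on $J_n^*$ in (2). For any policy, Lemma 2(d) and (A-1) give
$$\frac{nr(x)-J_n^\pi(\lambda)}\sigma-\frac12\log n\ge c_1F-C(1+\sqrt F)\ge-C,$$
which is the upper bound in (2). Combining (2), (A-5) and (A-6) proves (1). ∎

**Proof of Proposition 2.** Fix $\pi$. Let $\mathcal D$ denote the seed together with the sales path stopped at $\tau$, and let $P_\lambda$ be its law. We write $F_\lambda$ for $F$.

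**Step 1.** In each cell $z$ choose a function with loss at most $\underline V_n^\pi(z)+1$. It suffices to bound the sum of $\exp\{-V_n^\pi(\lambda)\}$ over the chosen functions. Those with loss above $\log n$ contribute at most $N_n/n\le C$, so we discard them.

By (2) and Lemma 2(d),
$$V_n^\pi(\lambda)\ge\mathbb E\int_0^\tau B_t\,dt-C(1+\sqrt{F_\lambda}). \tag{A-7}$$
Since $B_t\ge c_1\delta_t^2$ and $F_\lambda\le\|\delta\|^2$, every remaining function satisfies
$$F_\lambda\le\|\delta\|^2\le C\log n. \tag{A-8}$$

**Step 2.** The next two lemmas convert revenue into divergence and show that the data nearly reveal the cell.

**Lemma 4** *There is a constant $\varepsilon>0$ with the following property. For each $\varphi\in\mathcal S$ there is a law $Q$ for $\mathcal D$ such that every $\lambda\in\mathcal S$ with $\|\lambda-\varphi\|_{C^1}\le\varepsilon$ satisfies*
$$\mathrm{KL}(P_\lambda\|Q)\le\mathbb E\int_0^\tau B_t\,dt-\frac{c_1}4F_\lambda+C(1+\sqrt{F_\lambda}).$$

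**Lemma 5** *There is a function $\check Z$ of $\mathcal D$, with values in $\mathbb Z^2$, such that every $\lambda\in\mathcal S$ obeying (A-8) satisfies*
$$\sum_{i=1}^2\mathbb E\log\big(1+|Z_n(\lambda)_i-\check Z_i|\big)\le C(1+\sqrt{F_\lambda}).$$

By the Arzelà–Ascoli theorem, $\mathcal S$ can be partitioned into at most $C$ sets of $C^1$-diameter at most $\varepsilon$. It suffices to treat the remaining functions in one such set. Call this collection $\mathcal G$, and apply Lemma 4 with any $\varphi\in\mathcal G$.

**Step 3.** Put $\Xi=\sum_{\lambda\in\mathcal G}\exp\{-V_n^\pi(\lambda)\}$. Draw $\theta\in\mathcal G$ with probabilities $\mu_\lambda=\exp\{-V_n^\pi(\lambda)\}/\Xi$, and generate $\mathcal D$ from $P_\theta$. Then
$$\sum_\lambda\mu_\lambda V_n^\pi(\lambda)=H(\theta)-\log\Xi. \tag{A-9}$$
Let $\bar F=\sum_\lambda\mu_\lambda F_\lambda$. The average of $\mathrm{KL}(P_\lambda\|Q)$ equals $I(\theta;\mathcal D)+\mathrm{KL}(\sum_\lambda\mu_\lambda P_\lambda\|Q)$. So (A-7), Lemma 4 and Jensen's inequality give
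$$\sum_\lambda\mu_\lambda V_n^\pi(\lambda)\ge H(\theta)-H(\theta\mid\mathcal D)+\frac{c_1}4\bar F-C(1+\sqrt{\bar F}). \tag{A-10}$$

An integer random variable $T$ has $H(T)\le1+2\mathbb E\log(1+|T|)$, by comparison with the distribution proportional to $(1+|j|)^{-2}$. The members of $\mathcal G$ lie in distinct cells, so $\mathcal D$ and $Z_n(\theta)-\check Z$ determine $\theta$. Lemma 5 therefore gives $H(\theta\mid\mathcal D)\le C(1+\sqrt{\bar F})$. Comparing (A-9) with (A-10),
$$\log\Xi\le C(1+\sqrt{\bar F})-\frac{c_1}4\bar F\le C.\qquad∎$$

### A.2 Proofs of the results in Sections 5 and 6

**Proof of Proposition 3.** For the upper bound, take $w$ uniform on $Z_n(\mathcal L)$ in (1). If $\pi$ has loss at most $u$ on $\mathcal L$, then (3) gives $|Z_n(\mathcal L)|e^{-u}\le C$, which is the lower bound. ∎

**Proof of Proposition 4.** The likelihood formula for point processes shows that $J_n^\pi$ is continuous in $\lambda$. Hence $J_n^*$ is lower semicontinuous, and the expectations are well defined.

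The expected shortfall of $\pi$ is $\bar\sigma\,\tilde{\mathbb E}V_n^\pi(\lambda)$, where $\tilde{\mathbb E}$ is the reweighted expectation. Let $w$ be the reweighted distribution of the cell. Jensen's inequality and (3) give
$$\tilde{\mathbb E}V_n^\pi\ge\sum_zw_z\underline V_n^\pi(z)\ge H(w)-\log\sum_z\exp\{-\underline V_n^\pi(z)\}\ge H(w)-C.$$
By (1), $\pi(w)$ attains at most $H(w)+C$. This proves the first formula.

With a signal, a separate policy is chosen for each value of $Y$. The same bounds, applied to each reweighted conditional law, give a shortfall of $\bar\sigma\tilde H(Z_n(\lambda)\mid Y)+O(1)$. Subtracting proves the second formula. ∎

## B Proofs of Auxiliary Results

**Proof of Lemma 1.** Put $\Phi_t=s_tr(R_t)$, which starts at $nr(x)$. Between sales its derivative is $R_tr'(R_t)-r(R_t)$. At a sale, with $R=R_{t-}$, it jumps by
$$s_t\big[r(R-1/s_t)-r(R)\big]=-r'(R)+\frac{r''(R)}{2s_t}+O(s_t^{-2}).$$
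Before $\tau$, the process $\int_0^tr(\lambda_u)\,du+\Phi_t$ therefore has drift
$$-\sigma B_t+\frac{\lambda_tr''(R_t)}{2s_t}+O(s_t^{-2})=-\sigma B_t-\frac\sigma{2s_t}+O\Big(\frac{|\delta_t|+|\xi_t|}{s_t}+s_t^{-2}\Big).$$
Consequently
$$\mathbb E\Big[\int_0^\tau r(\lambda_t)\,dt+\Phi_\tau\Big]=nr(x)-\sigma\,\mathbb E\int_0^\tau B_t\,dt-\frac\sigma2\big(\log n-\mathbb E\log s_\tau\big)+O(\rho).$$

It remains to show that the conditional expected revenue after $\tau$ lies between $0$ and $\Phi_\tau\le Cs_\tau$. Every feasible rate satisfies $r(l)\le r(R_\tau)+r'(R_\tau)(l-R_\tau)$. Moreover $r'(R_\tau)\ge0$, and expected remaining sales are at most $s_\tau R_\tau$. Integrating over $[\tau,n]$ gives the claim. ∎

**Proof of Lemma 2.** We have $|\delta|\le\Lambda e+f$. By (A-3) and Fact 3, part (a) holds with
$$h=f+\mathsf Gf+|U|\,1\{|U|>e/4\},$$
and (A-4) bounds the norm of the last term.

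For (b), apply Cauchy–Schwarz to the contribution of $f$ in (A-3). This gives
$$\mathbb E\xi^2_{(n-s)\wedge\tau}\le C\big(s^{-4/5}+(1+F)/s\big).$$
The event $s_\tau\ge s$ forces $|\xi_{(n-s)\wedge\tau}|\ge\eta$, so Chebyshev's inequality proves (b).

For (c), use $\|\xi\|\le2\|\delta\|+\|U\|$, $\|U\|^2\le M\log n$ and $|q|\le C(|\delta|+|\xi|)$.

Finally, (a) and Cauchy–Schwarz give $\rho\le C(1+\sqrt F)$. By (b),
$$\mathbb E\log s_\tau\le\log s_0+\int_{s_0}^n\mathbb P(s_\tau\ge s)^{1/2}\,\frac{ds}s\le C(1+\sqrt F).$$
Lemma 1 now gives (d). ∎

**Proof of Lemma 3.** Work before $\tau$ and drop time subscripts. Put $u=a-p^*$ and $y=p-p^*$. Then $\delta=-\beta y$ for some $\beta\in[\underline K,\overline K]$, and $|y|\le|u|+e$.

Including the compensator of its jumps, $p^*=\gamma(R)$ has drift $-\gamma'(R)\delta/s+O(s^{-2})$. Hence $u$ has drift
$$g=-\frac\Gamma\omega\big[\underline Ku+(\beta-\underline K)y\big]+O\big(|\delta|/s+s^{-2}\big),$$
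where the $O(\cdot)$ term does not depend on $\Gamma$. The jump $j$ of $u$ at a sale satisfies $|j|\le(\Gamma+C)/\omega$.

Suppose $u\ge(1-\kappa)e$, so that $e\le2u$. The two projections in Step 2(b) ensure that $y\ge\min\{0,u-e\}\ge-\kappa e$. The bracket is therefore at least $\underline Ku-2\kappa\overline Ku=\underline Ku/2$. The case $u\le-(1-\kappa)e$ is symmetric. In both cases $|\delta|/s+s^{-2}+|e'|\le C|u|/\omega$. Thus we can fix $\Gamma$ so large that
$$\operatorname{sgn}(u)\,g+|e'|\le-|u|/\omega\qquad\text{whenever }W>0.$$

As a function of $u$, $W^4$ has second derivative $12W^2$. By Taylor's theorem, the drift of $W^4$ is at most
$$-\frac{4W^4}\omega+6M(W+|j|)^2j^2\le-\frac{3W^4}\omega+\frac C{\omega^3}.$$
Since $|\omega'|\le1$, the process $\Psi=\omega^2W^4$ has drift at most $(C-\Psi)/\omega$.

Let $E_t=\exp\{\int_0^t\omega^{-1}\}$. Then $E\Psi$ has drift at most $CE'$. For fixed $n$ all these processes are bounded up to $\tau$, so optional stopping gives
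$$E_t\,\mathbb E[\Psi_t;t<\tau]\le\mathbb E[E_{t\wedge\tau}\Psi_{t\wedge\tau}]\le\Psi_0+CE_t.$$
As $\Psi_0\le C$ and $\omega^{-2}=e^5$, the result follows. ∎

**Proof of Lemma 4.** The natural reference intensity is $R_t$. We modify it whenever a crude forecast shows that it is far from the true sales rate.

**Step 1.** Define the forecast
$$\phi_t=\varphi(p_t)+\frac1{1+t}\Big(D_t-\int_0^t\varphi(p_u)\,du\Big).$$
If $p_t=p_\infty$, put $\nu_t=0$. Otherwise obtain $\nu_t$ by projecting $R_t$ onto $[\phi_t-e_t,\phi_t+e_t]$ and then onto $[l_0,M]$.

Let $Q$ be the law of $\mathcal D$ when the seed keeps its distribution and sales have intensity $\nu_{t-}$. It does not depend on $\lambda$. The intensities $\lambda_t$ and $\nu_t$ vanish together and otherwise lie in $[l_0,M]$. The likelihood formula for point processes (Brémaud 1981, Chapter VI) therefore gives
$$\mathrm{KL}(P_\lambda\|Q)=\mathbb E\int_0^\tau\mathrm{kl}(\lambda_t,\nu_t)\,dt.$$

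**Step 2.** We bound the forecast error $g_t=|\phi_t-\lambda_t|$. Let $\psi=\lambda-\varphi$ and $\psi_0=\psi(p^c)$. Then
$$\phi_t-\lambda_t=\psi_0-\psi(p_t)+\frac1{1+t}\Big(X_t-\psi_0+\int_0^t(\psi(p_u)-\psi_0)\,du\Big).$$
We have $|\psi_0|\le\varepsilon$ and $|\psi(p_t)-\psi_0|\le C\varepsilon|v_t|$. The latter also holds at $p_\infty$, where $\psi=0$ and $|v_t|=x$. Lemma 2(a) and Fact 3 give, for $t<\tau$,
$$g_t\le\chi_t+C\varepsilon\big(e_t+h_t+(\mathsf Hh)_t\big),\qquad\chi_t=|X_t|/(1+t).$$
Require $C\varepsilon\le1/4$. Then $g\le e/2+\zeta$, where
$$\zeta=\chi\,1\{\chi>e/4\}+C\varepsilon(h+\mathsf Hh).$$
In particular $g\le2\zeta$ whenever $g>e$. By (A-4), Fact 3 and Lemma 2(a),
$$\|g\,1\{g>e\}\|^2\le C+C\varepsilon^2(1+F), \tag{B-1}$$
with $C$ independent of $\varepsilon$.

**Step 3.** We claim that, for $t<\tau$,
$$\mathrm{kl}(\lambda_t,\nu_t)\le B_t-\frac{c_1}2f_t^2+Ce_t^2(e_t+|\xi_t|)+4C_1g_t^2\,1\{g_t>e_t\}. \tag{B-2}$$
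Note that $B_t-c_1f_t^2/2\ge c_1\delta_t^2/2\ge0$. This settles the case $p_t=p_\infty$. At other prices $|\lambda_t-\nu_t|\le g_t+e_t$, and there are three cases.

*Case 1: $g_t>e_t$.* The left side is at most $4C_1g_t^2$.

*Case 2: $g_t\le e_t$ and $|\delta_t|>\Lambda e_t$.* The left side is at most $4C_1e_t^2\le c_1\delta_t^2/2$, by the choice of $\Lambda$.

*Case 3: $g_t\le e_t$ and $|\delta_t|\le\Lambda e_t$.* The projection interval contains $\lambda_t$, so $\nu_t$ lies between $\lambda_t$ and $R_t$. The left side is then at most $\mathrm{kl}(\lambda_t,R_t)$. Since $f_t=0$, (A-2) gives the claim.

Now integrate (B-2). By Lemma 2(a) and Cauchy–Schwarz, the third term contributes at most $C(1+\sqrt F)$. By (B-1), the last contributes at most $C+c_1F/4$ once $\varepsilon$ is a small enough constant. ∎

**Proof of Lemma 5.** Put $t_1=n-n^{1/4}$ and $\mathcal A=\{\tau>t_1\}$. By (A-8) and Lemma 2,
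$$\|q\|^2\le C\log n,\qquad\mathbb P(\mathcal A^c)\le Cn^{-1/5}\log n.$$
Unmarked integrals below run over $[0,t_1]$. On $\mathcal A$ define
$$\check p=\frac1{t_1}\int\tilde p_t\,dt,\qquad S=\int(\tilde p_t-\check p)^2\,dt,$$
and let $\check b$ be the projection of $-S^{-1}\int(\tilde p_{t-}-\check p)\,dD_t$ onto $[\underline K,\overline K]$. Where undefined, set $\check p=\overline p$ and $\check b=\overline K$. Let $\check Z=(\lfloor\sqrt n\,\check p\rfloor,\lfloor\sqrt{\log n}\,\check b\rfloor)$, and write $\bar q=\check p-p^c$.

**Step 1: the run-out price.** On $\mathcal A$,
$$|D_{t_1}-xt_1|=|\xi_{t_1}|\,n^{1/4}\le\eta n^{1/4}. \tag{B-3}$$
By (A-1), also $D_{t_1}-xt_1=-bt_1\bar q+O(\int q_t^2\,dt)+X_{t_1}$. Hence
$$\mathbb E[\sqrt n\,|\bar q|;\mathcal A]\le C. \tag{B-4}$$
The first coordinate therefore contributes at most $C+C\,\mathbb P(\mathcal A^c)\log n\le C$ to the sum in the lemma.

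**Step 2: prices must vary.** Let $P_0$ be the law under which sales are Poisson with constant rate $x$, the policy being extended arbitrarily to histories that it cannot generate. Under $P_0$, each value of $D_{t_1}$ has probability at most $Cn^{-1/2}$. So (B-3) gives $P_0(\mathcal A)\le Cn^{-1/4}$.

Let $L$ and $L'$ be the likelihood ratios against $P_0$, at time $t_1\wedge\tau$, of the intensities $\lambda_t$ and $\lambda_t^2/x$. The likelihood formula gives
$$L^2=L'\exp\Big\{\frac1x\int_0^{t_1\wedge\tau}v_t^2\,dt\Big\},\qquad\mathbb E_0L'\le1.$$
For $\mathcal E=\mathcal A\cap\{\int v_t^2\,dt\le(x/8)\log n\}$, Cauchy–Schwarz yields
$$\mathbb P(\mathcal E)=\mathbb E_0[L;\mathcal E]\le\big(n^{1/8}P_0(\mathcal A)\big)^{1/2}\le Cn^{-1/16}.$$
Now $S=\int q_t^2\,dt-t_1\bar q^2$ and $|v_t|\le C|q_t|$. Markov's inequality in (B-4) controls $t_1\bar q^2$. Thus, for a small constant $c$, the event $\mathcal A'=\mathcal A\cap\{S\ge c\log n\}$ has probability at least $1-C/\sqrt{\log n}$.

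**Step 3: the slope.** On $\mathcal A'$, substitute $dD_t=(x-bq_t+O(q_t^2))\,dt+dX_t$ in the definition of $\check b$. Hölder's inequality gives $|\bar q|\int q_t^2\,dt\le\int|q_t|^3\,dt$. Therefore
$$S\,|\check b-b|\le\Big|\int q_{t-}\,dX_t\Big|+|\bar qX_{t_1}|+C\int|q_t|^3\,dt.$$
On $\mathcal A$, each of the first two terms has expectation at most $C\|q\|\le C\sqrt{\log n}$. For the first, use the martingale isometry stopped at $\tau$. For the second, use Cauchy–Schwarz and $t_1\bar q^2\le\int q_t^2\,dt$.

Since $q$ is bounded, Lemma 2(a) gives $|q|^3\le C(e^3+h^2)$ before $\tau$. The third term thus has expectation at most $C(1+F)$ on $\mathcal A$. Off $\mathcal A'$ we have $|\check b-b|\le\overline K$. Altogether,
$$\sqrt{\log n}\;\mathbb E|\check b-b|\le C\big(1+F/\sqrt{\log n}\big)\le C(1+\sqrt F),$$
where the last step uses (A-8). This bounds the contribution of the second coordinate. ∎
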